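# Complexity Limits of Waypoint-Constrained Trajectory Optimization for a Feedback-Linearized Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang *et al.* reduced waypoint-constrained trajectory optimization (WCTO) for feedback-linearizable systems to a finite-dimensional program, with a sufficient condition for existence and an a posteriori validity check. We prove limits on strengthening these results. The limits hold on their single-link arm, for every linear model fixed in advance, with waypoints that prescribe only joint angles and joint speeds. It is NP-hard to distinguish tasks with a global minimizer from tasks with no local minimizer, and it is coNP-hard to decide whether a global minimizer exists. For tasks with comparable time steps and correspondingly bounded speeds, we compute the normalized value of the program to accuracy $\varepsilon$ in time $\varepsilon^{-1/2}$, up to factors polynomial in the input length and $\log(1/\varepsilon)$. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal, even if every global minimizer passes the check. The hard tasks use high-precision data and, for models other than the chain of integrators, very short time steps.

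## I. Introduction

A motion planner is often given a list of conditions, such as an angle to cross at one instant and a speed to reach at another, and is asked for the cheapest motion that honors them. This is waypoint-constrained trajectory optimization (WCTO). With linear dynamics and linear equality conditions, the answer is a spline obtained from one linear system [2], [3].

Yang *et al.* [1] carried the spline structure over to feedback-linearizable systems with waypoints on the physical state. Their example is a single-link arm with joint angle $\theta$ and linearizing output $p=\sin\theta$, for which the problem takes the form

$$
\begin{aligned}
\min_{p}\ \ & J(p):=\int_0^{t_{\mathrm f}}(\ddot p+k_1\dot p+k_0p)^2\,\mathrm dt\\
\text{s.t.}\ \ & \theta(0),\dot\theta(0)\ \text{given},\qquad |p(t)|<1\ \text{ on }[0,t_{\mathrm f}],\\
& \theta(t_i)=y_i\ \text{ or }\ \dot\theta(t_i)=y_i,\qquad i=1,\dots,N.
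\end{aligned}\tag{P}
$$

The type of each waypoint is given, and the gains $(k_0,k_1)$ specify the linear model. In [1], a minimizer is shown to exist under an energy-tube assumption, and all local minimizers are shown to come from a program with $O(N)$ unknowns. A solution of that program is accepted if its trajectory passes an a posteriori check of $|p|<1$.

One may hope for three improvements: a usable existence condition that is also necessary, an efficient solver that finds an accepted solution whenever there is one, and global optimization to high accuracy. We show that standard complexity assumptions exclude all three for (P), whichever linear model is fixed in advance.

1. **Optimal value (Theorem 3.1).** For tasks with comparable time steps and correspondingly bounded speeds, the normalized value of the reduced program can be computed to accuracy $\varepsilon$ in time about $\varepsilon^{-1/2}$. Under the Strong Exponential Time Hypothesis (SETH), no smaller exponent is possible.
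2. **Local minimizers (Theorem 3.2).** It is NP-hard to distinguish tasks with a global minimizer from tasks with no local minimizer at all.
3. **Existence certificates (Theorem 3.3).** Deciding whether a global minimizer exists is also coNP-hard.

The proofs rest on an exact identity. A suitably timed group of five waypoints has a least cost that does not depend on the angle at its center. A chain of such groups makes one link fold a carpenter's ruler over time. The resulting hardness is numerical, like that of Partition, and Remark 3.2 describes its scope.

Section II recalls the reduction and discusses earlier work. Section III builds the hard tasks and proves the theorems. Section IV gives two examples that can be checked by hand, and Section V closes with open questions.

*Notation.* Vectors and matrices are bold, and sets are calligraphic. We write $\|\cdot\|$ for the $\mathcal L^2$, Euclidean, or spectral norm, and $\|\cdot\|_\infty$ for the maximum norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

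## II. Preliminaries and Related Works

### A. The Arm and Its Exact Reduction

With unit mass and length, the arm obeys $\ddot\theta=\tau-g\sin\theta$. The coordinates $(p,\dot p)$ linearize it for $|\theta|<\pi/2$. Every linear model of [1, Prop. 2.1] yields a positive multiple of the cost $J$ for some $(k_0,k_1)$, which we take to be rational. The Brunovský model is $(0,0)$, and the pendulum-matched model is $(g,0)$.

A *task* consists of the initial state and the waypoints, with rational data and $t_N=t_{\mathrm f}$. Prescribed angles lie in $(-\pi/2,\pi/2)$, and each instant carries at most one waypoint of each type. Every task is feasible. We call a waypoint $\theta(t_i)=0$ a *pin*, and we call $\dot p$ the *slope*.

A speed waypoint is *free* if the angle at its instant is not prescribed. Collect the angles at the $m$ free waypoints in $\boldsymbol\theta\in\mathcal K:=[-\pi/2,\pi/2]^m$. A free waypoint with speed $y$ and angle $\theta_j$ fixes $(p,\dot p)=(\sin\theta_j,\,y\cos\theta_j)$.

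A trajectory with $\ddot p\in\mathcal L^2$ is *admissible* if it meets the initial state and the waypoints for some $\boldsymbol\theta\in\mathcal K$. It is *valid* if $\|p\|_\infty<1$. For fixed $\boldsymbol\theta$, the admissible trajectories form an affine space, on which $J$ has a unique minimizer $p_{\boldsymbol\theta}$. The reduced program is

$$
\min_{\boldsymbol\theta\in\mathcal K}\ F(\boldsymbol\theta):=J(p_{\boldsymbol\theta}).\tag{R}
$$

On the interior of $\mathcal K$, this is [1, (16)] after elimination of the unprescribed slopes.

**Proposition 2.1** ([1, Thm. 3.3]). Every local minimizer of (P) equals $p_{\boldsymbol\theta}$ for an interior local minimizer $\boldsymbol\theta$ of $F$. If $\boldsymbol\theta$ is a local (resp. global) minimizer of $F$ and $p_{\boldsymbol\theta}$ is valid, then $p_{\boldsymbol\theta}$ is a local (resp. global) minimizer of (P).

### B. Hardness in Planning and Optimization

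*1) Earlier results.* The encoding of Partition as the folding of a ruler is due to Hopcroft, Joseph, and Whitesides [4], whose arm has one link per integer. In fixed dimension, hardness is known for shortest paths among polyhedral obstacles [5] and for tours through a sequence of nonconvex polygons [6]. There, the instance is written into the shapes.

In polynomial optimization, Del Pia and Khajavirad [7, Thm. 2] showed that minimizing a quartic over a box is strongly NP-hard even when the interaction graph is a path. Ahmadi and Zhang showed that it is NP-hard to decide whether a quartic attains its infimum [8] or has a local minimizer [9]. On the positive side, discretization gives approximation schemes under bounded treewidth [10].

These reductions are free to design the geometry or the objective, so they do not apply to (P). Here the two-state system, the cost, and the convex region of validity are fixed, and our reductions choose only times and speeds. We know of no earlier lower bound in this setting.

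*2) Results that we use.* Partition asks whether given nonnegative integers $a_1,\dots,a_n$, with sum $S\ge1$, admit signs with $\sum\pm a_i=0$. We call such an instance *solvable*. The problem is NP-complete [11].

Under SETH, Subset Sum with $n$ integers and target $T$ cannot be solved in time $T^{1-\xi}2^{o(n)}$ for any $\xi>0$ [12]. The same holds for Partition with $S$ in place of $T$. Indeed, discard the integers above $T$, let $\Sigma$ be the sum of the others, and append $|\Sigma-2T|$. This gives an equivalent Partition instance with $S\le(2n+2)T$.

Finally, the lower envelope of $G$ univariate polynomials of degree at most two has at most $2G-1$ pieces. It can be computed with $O(G\log G)$ operations on the polynomials and their crossing points [13].

## III. Main Results

Sections III-A to III-C construct the hard tasks for the Brunovský cost $J_0(p):=\int\ddot p^2\,\mathrm dt$. Section III-D transfers them to every linear model. Section III-E treats the optimal value, and Section III-F treats existence. All theorems concern the following class of tasks.

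**Definition 3.1.** A task is *$\Lambda$-regular at scale $\sigma\in(0,1]$* if consecutive distinct instants, including $0$, are between $\sigma/\Lambda$ and $\Lambda\sigma$ apart, and all prescribed speeds are at most $\Lambda/\sigma$ in absolute value. Its *normalized value* is $\sigma^3\min_{\mathcal K}F$. The rational number $\sigma$ is part of the input, whose bit length we denote by $L$.

### A. Cells of Constant Cost

The least cost $J_0$ of joining $(p,\dot p)=(a,w)$ to $(a',w')$ in time $h$ is attained by a cubic and equals

$$
\frac{12}{h^3}(a'-a)^2-\frac{12}{h^2}(a'-a)(w+w')+\frac4h(w^2+ww'+w'^2).\tag{1}
$$

For $1<\omega<\sqrt3$ and $h>0$, set

$$
\lambda:=\frac{3-\omega^2}{\omega^2-1},\quad
\mu:=\frac{4\lambda}{4\lambda+3},\quad
\phi:=\arctan\frac\omega3,\quad
\rho:=\frac{3\mu}{4h\cos\phi},\quad
\Pi:=\frac{\lambda\mu}{2\sqrt3\cos\phi}.
$$

Then $0<\mu<1$, $\phi<\pi/6$, and $\Pi<\lambda/3$. A *cell* consists of four consecutive intervals of lengths $\lambda h,h,h,\lambda h$. Its center carries the waypoint $\dot\theta=\omega/h$, and the other four endpoints carry pins.

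**Lemma 3.1** (Constant cost). Fix the center angle $\theta\in[-\pi/2,\pi/2]$. With entry slope $w^-$ and exit slope $w^+$, the least cost on the cell is

$$
\frac{24-18\mu}{h^3}+\frac{16}{h(\mu+4\lambda)}\Big[\big(w^--\rho\sin(\phi-\theta)\big)^2+\big(w^+-\rho\sin(\phi+\theta)\big)^2\Big].\tag{2}
$$

Let $\bar p$ be the *relaxed* trajectory, that is, the minimizer when both slopes are free.

1. On the two outer intervals, $\max|\bar p|=\Pi\sin(\phi+|\theta|)$.
2. On the two inner intervals, $|\bar p|\le1-c$ whenever $|\theta|\le\pi/2-1/4$.

*Proof.* By scaling time, assume $h=1$. Let $(z_1,z_2)=(\sin\theta,\omega\cos\theta)$ and $\zeta=3z_1+z_2$. Let $w$ be the slope at the inner pin on the right. By (1) and $4+3/\lambda=4/\mu$, the right half costs

$$
12z_1^2+12z_1z_2+4z_2^2-\mu\zeta^2+\frac4\mu\Big(w+\frac{\mu\zeta}2\Big)^2+\frac1\lambda(w+2w^+)^2.
$$

Minimizing over $w$ turns the last two terms into $16(w^+-\mu\zeta/4)^2/(\mu+4\lambda)$, and $\mu\zeta/4=\rho\sin(\phi+\theta)$. The left half follows by reversing time, which negates all slopes. The remaining terms of the two halves add up to

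$$
(24-18\mu)\sin^2\theta+(8-2\mu)\,\omega^2\cos^2\theta.
$$

The two coefficients agree because $\mu=4(3-\omega^2)/(9-\omega^2)$. This proves (2).

The relaxed trajectory has $w=-\mu\zeta/2$ and $w^+=-w/2$. On the right outer interval, it equals $\lambda w\,s(1-s^2)/2$, where $s\in[0,1]$ runs backward from the outer pin. Since $\max s(1-s^2)=2/(3\sqrt3)$, its peak is $\Pi|\sin(\phi+\theta)|$. The peak on the left is $\Pi|\sin(\phi-\theta)|$, and item 1 follows.

On the right inner interval,

$$
\bar p(s)=(1-s)\Big[\big(1+s-2s^2+\tfrac32\mu s^2\big)z_1+\big(s-s^2+\tfrac12\mu s^2\big)z_2\Big].
$$

Using $0\le\mu\le1$ and $\omega\le\sqrt3$, we get $|\bar p|\le U|\sin\theta|+V\cos\theta$, where $U=1-\frac32s^2+\frac12s^3$ and $V=\sqrt3\,s(1-s)(1-s/2)$. Since $U\ge1-s$,

$$
1-U^2\ge3s^2(1-s/3)(1-s/2)>V^2\qquad(0<s\le1).\tag{3}
$$

Thus $U|\sin\theta|+V\cos\theta<1$ for all $s\in[0,1]$ and $|\theta|<\pi/2$. Compactness and time reversal give item 2. ∎

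We need one more block. A *brake* with parameters $(w,h)$ is an interval of length $h$ that starts at a pin and ends with the waypoints $\theta=0$ and $\dot\theta=-2w$. For the entry slope $w-\xi$, the least cost and its minimizer are

$$
\frac{12w^2+4\xi^2}{h},\qquad h\big[w\,s(1-s^2)-\xi\,s(1-s)^2\big],\tag{4}
$$

where $s\in[0,1]$ is normalized time. The relaxed trajectory of a brake has $\xi=0$ and peak $2h|w|/(3\sqrt3)$.

### B. Chains That Fold a Ruler

Let $b_0,\dots,b_q>0$ satisfy $\sum b_i\le0.1$. A *chain task* starts from $(\theta,\dot\theta)=(0,\cos b_0)$ and runs through $M=2q$ cells, with consecutive cells sharing a pin. Their parameters are determined by

$$
\phi_{2i}=2\arctan\tfrac29,\qquad \phi_{2i-1}=\phi_{2i}+\tfrac12b_i,\qquad \rho_j=1.
$$

All $\phi_j$ lie in $[0.4,0.5]$, so $1.26<\omega_j<1.64$, $\lambda_j<2.4$, and $\Pi_j<0.8$. The task ends with one more block, which is one of the following:

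- a brake with $0<w\le1$ and $1\le h\le3$;
- a *gate*, which is a cell with index $M+1$, $1.05\le\omega\le1.1$, and $h=\mu\omega/4$.

For a gate, $\rho=1/\sin\phi\in[2,4]$, and we write $w:=\rho\sin(\phi-\theta_{M+1})$ for its relaxed entry slope. Every chain task has $N\le4M+4$ and is $\Lambda_0$-regular at scale $1$, for an absolute constant $\Lambda_0$.

Define the entry and exit phases of the cells by

$$
\alpha_j:=\tfrac\pi2-\phi_j+\theta_j,\qquad \beta_j:=\tfrac\pi2-\phi_j-\theta_j,
$$

and set $\beta_0:=b_0$. The phases lie in $[-\phi_j,\pi-\phi_j]$ and satisfy $\alpha_j+\beta_j=\pi-2\phi_j$. The mismatches between relaxed slopes at the junctions are the *residuals*

$$
r_j:=\cos\alpha_{j+1}-\cos\beta_j\quad(0\le j<M),\qquad r_M:=w-\cos\beta_M.
$$

Let $\bar r:=\max_j|r_j|$, and let $J_*$ be the sum of the relaxed costs of the blocks, which does not depend on $\boldsymbol\theta$. Minimizing (2) and (4) over the slopes at the shared pins gives the reduced cost of the Brunovský model,

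$$
F_0(\boldsymbol\theta)=J_*+\Phi(\boldsymbol\theta),\qquad \Phi:=\sum_{j=0}^M\kappa_jr_j^2,\tag{5}
$$

with weights $\kappa_j\asymp1$ independent of $\boldsymbol\theta$.

For an admissible $p$ with angles $\boldsymbol\theta$, define the *excess* $E(p):=J_0(p)-J_*\ge\Phi(\boldsymbol\theta)$. Let $\bar p$ concatenate the relaxed trajectories with these angles. On each block, $\bar p$ minimizes $J_0$ over an affine space that contains $p$. Hence $E(p)$ is the sum over the blocks of $\|\ddot p-\ddot{\bar p}\|^2$. Since $p-\bar p$ vanishes at both ends of each block,

$$
\bar r+\|p-\bar p\|_\infty\le C\sqrt{E(p)}.\tag{6}
$$

The next lemma identifies the configurations with small residuals. Let

$$
\mathcal S_i:=\{|b_0\pm b_1\pm\dots\pm b_i|\}
$$

be the set of end-to-end distances of a folded ruler with segments $b_0,\dots,b_i$.

**Lemma 3.2** (Folding). Suppose that all elements of $\mathcal S_0,\dots,\mathcal S_{q-1}$ are at least $\gamma>0$.

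1. For each $\ell\in\mathcal S_q$, there are angles with $r_0=\dots=r_{M-1}=0$ and $|\beta_M|=\ell$.
2. If $\bar r\le\gamma^2/(20M)$, then $\operatorname{dist}(|\beta_M|,\mathcal S_q)\le10M\bar r/\gamma$. Moreover, $|\sin\alpha_j|\ge\gamma/\pi$ and $|\theta_j|\le\pi/2-1/4$ for $1\le j\le M$.

*Proof.* Setting $\alpha_{2i-1}=\pm\beta_{2i-2}$ and $\alpha_{2i}=\beta_{2i-1}$ cancels two residuals and gives $\beta_{2i}=\pm\beta_{2i-2}+b_i$. Both signs are allowed, because $|\alpha_{2i-1}|$ and $|\beta_{2i}|$ stay at most $0.1$. This proves item 1.

For item 2, we use that for $a,b\in[0,\pi]$,

$$
|\cos a-\cos b|=2\sin\tfrac{a+b}2\,\sin\tfrac{|a-b|}2\ge\frac{\sin b}{\pi}\,|a-b|.\tag{7}
$$

Let $\Delta=10\bar r/\gamma$, so that $M\Delta\le\gamma/2\le0.05$. Assume inductively that $|\beta_{2i-2}|$ is within $(2i-2)\Delta$ of $\mathcal S_{i-1}$. Then $|\beta_{2i-2}|\in[\gamma/2,0.15]$, so its sine is at least $\gamma/\pi$. By (7), $|\alpha_{2i-1}|$ is within $(2i-1)\Delta$ of $\mathcal S_{i-1}$, and it too lies in $[\gamma/2,0.15]$.

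It follows that $\beta_{2i-1}\in[\pi-1.15,\pi-0.65]$. By (7), $|\alpha_{2i}|$ is within $\Delta$ of $\beta_{2i-1}$, and $\alpha_{2i}\ge-0.5$ forces $\alpha_{2i}>0$. Hence $\beta_{2i}$ is within $\Delta$ of $\alpha_{2i-1}+b_i$, which completes the induction.

These ranges give the bound on $|\sin\alpha_j|$. The bound on $|\theta_j|$ follows from $|\alpha_{2i-1}|,|\beta_{2i}|\le0.15$ and $\phi_j\in[0.4,0.5]$. ∎

### C. Encoding Partition

Take a Partition instance. By appending zeros, we may assume that $n$ exceeds any given absolute constant. With $Z:=n^2S$, define the integers

$$
\hat b_0=\hat b_{2n+1}=2Z,\qquad \hat b_i=4Z+a_i,\qquad \hat b_{n+i}=4Z\qquad(1\le i\le n).
$$

For $i\le2n$, a signed sum of $\hat b_0,\dots,\hat b_i$ is within $S$ of an odd multiple of $2Z$. Its absolute value is therefore at least $Z$.

A signed sum of all the $\hat b_i$ is a multiple of $4Z$ plus a signed sum of the $a_i$. For any signs of the $a_i$, the multiple can be made zero. Hence some full signed sum has absolute value at most $S$, and one of them vanishes if and only if the instance is solvable.

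Set

$$
\delta:=\frac1{20\sum_i\hat b_i}\asymp\frac1{n^3S},\qquad
\gamma:=\frac{\delta Z}2\asymp\frac1n,\qquad
\nu:=(\delta n^{-n})^K,\qquad \eta:=\nu^4.
$$

The absolute integer $K$ is chosen so that

$$
n^{Cn}\nu^{1/4}\le\delta^2\tag{8}
$$

for each of the finitely many constants $C$ below. We use (8) without further mention to absorb small terms.

Choose $b_i\in4\arctan\mathbb Q$ with $\sum_i|b_i-\delta\hat b_i|\le\eta$. This takes polynomial time. The angles $b_i/2$ have rational sines and cosines, so $\cos b_i$ and all times and speeds of the first $M$ cells are rational, with polynomial bit length.

Lemma 3.2 applies with this $\gamma$ for both $q=2n$ and $q=2n+1$. Let

$$
\ell_*:=\min\mathcal S_{2n+1}=\operatorname{dist}(b_{2n+1},\mathcal S_{2n}).
$$

The properties of the signed sums give

$$
\mathcal S_{2n+1}\cap(\eta,\delta/2)=\emptyset,\qquad
\ell_*\le\frac{4\gamma}{n^2},\qquad
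\ell_*\le\eta\iff\text{the instance is solvable}.\tag{9}
$$

We call an admissible $p$ *nearly relaxed* if $E(p)\le\gamma^4/n^3$. As $n$ is large, (6) shows that item 2 of Lemma 3.2 applies to such a trajectory. Lemma 3.1 and (6) then give $|p|\le1-c$ on the first $M$ cells. Its validity is thus decided by the last block alone.

### D. Passing to an Arbitrary Linear Model

Compress a task by multiplying its times by $\sigma$ and dividing its speeds by $\sigma$. After a change of time, $\sigma^3J$ on the compressed task becomes

$$
J_\sigma(p):=\int(\ddot p+\sigma k_1\dot p+\sigma^2k_0p)^2\,\mathrm dt
$$

on the original task. Validity and minimality are preserved, so we work with $J_\sigma$ from now on. Its reduced cost is $F_\sigma$, and $\min F_\sigma$ is the normalized value of the compressed task. We write $p_{\boldsymbol\theta}$ and $p^0_{\boldsymbol\theta}$ for the minimizers of $J_\sigma$ and $J_0$ at fixed angles.

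**Lemma 3.3.** Fix a linear model. For each chain task above, a rational $\sigma\in(0,1]$ with the following properties can be computed in polynomial time. For the Brunovský model, $\sigma=1$ works.

1. Every admissible $p$ with $\min\{J_0(p),J_\sigma(p)\}\le M^2$ satisfies $|J_\sigma(p)-J_0(p)|\le\eta$.
2. The function $F_\sigma-F_0$, and its first two derivatives along any direction $\mathbf e$ with $\|\mathbf e\|_\infty\le1$, are at most $\eta$ in absolute value.
3. For all $\boldsymbol\theta$, we have $E(p_{\boldsymbol\theta})\le\Phi(\boldsymbol\theta)+2\eta$ and $\|p_{\boldsymbol\theta}-p^0_{\boldsymbol\theta}\|_\infty\le C\sqrt\eta$.

*Proof.* Let $C'$ denote constants that depend on the model. Between consecutive pins, $p$ vanishes at both ends and $\dot p$ vanishes somewhere. Hence $\|p\|+\|\dot p\|+\|p\|_\infty\le C\|\ddot p\|$, and

$$
|J_\sigma(p)-J_0(p)|\le C'\sigma J_0(p).\tag{10}
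$$

Let $\mathbf d$ list the initial slope, the states at the cell centers, and the final slope if it is prescribed. For arbitrary real $\mathbf d$, the least cost of interpolating $\mathbf d$ and the pins is a quadratic form $Q_\sigma(\mathbf d)$.

Setting the other slopes to zero in (1) gives $Q_0(\mathbf d)\le C\|\mathbf d\|^2$. By (10), the symmetric matrix of $Q_\sigma-Q_0$ has norm at most $C'\sigma$. Moreover, $F_\sigma(\boldsymbol\theta)=Q_\sigma(\mathbf d(\boldsymbol\theta))$, where $\mathbf d(\boldsymbol\theta)$ and its first two derivatives along $\mathbf e$ have norm at most $C\sqrt M$. Items 1 and 2 follow for $\sigma=\eta/(C'M^2)$ with a large integer $C'$.

Since $F_0\le CM$ and $M$ is large, item 1 applies to $p_{\boldsymbol\theta}$ and $p^0_{\boldsymbol\theta}$. By their optimality,

$$
\|\ddot p_{\boldsymbol\theta}-\ddot p^{\,0}_{\boldsymbol\theta}\|^2=J_0(p_{\boldsymbol\theta})-J_0(p^0_{\boldsymbol\theta})\le2\eta,
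$$

which gives item 3. ∎

All trajectories compared below have cost $O(M)$, so item 1 applies to them. In particular,

$$
E(p_{\boldsymbol\theta})\le\min\Phi+2\eta\quad\text{at every global minimizer }\boldsymbol\theta\text{ of }F_\sigma.\tag{11}
$$

At an interior local minimizer of $F_\sigma$, item 2 gives $|\partial\Phi/\partial\theta_j|\le\eta$. By (5), this implies

$$
|r_{j-1}\sin\alpha_j|\le C\big(|r_j\sin\beta_j|+\eta\big),\qquad 1\le j\le M.\tag{12}
$$

### E. The Optimal Accuracy Exponent

**Theorem 3.1.** Fix a linear model and $\Lambda\ge\Lambda_0$. Consider computing the normalized value of a $\Lambda$-regular task to within $\varepsilon\in(0,1/2)$.

1. This can be done in time $\varepsilon^{-1/2}\operatorname{poly}(L,\log(1/\varepsilon))$.
2. Unless $\mathrm P=\mathrm{NP}$, it cannot be done in time $\operatorname{poly}(L,\log(1/\varepsilon))$.
3. Under SETH, it cannot be done in time $\varepsilon^{-\chi}\,2^{o(N)}\operatorname{poly}(L)$ for any constant $0\le\chi<1/2$.

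Items 2 and 3 hold even for tasks on which every global minimizer of (R) satisfies $\|p_{\boldsymbol\theta}\|_\infty\le1-c$. On these tasks, (P) attains its minimum and has the same value as (R).

*Proof. Step 1 (grid).* In Steps 1 and 2, constants may depend on $\Lambda$ and the model. Rescale time as in Section III-D. Then $F_\sigma=Q_\sigma(\mathbf d(\boldsymbol\theta))$, where $\mathbf d$ lists all prescribed values of $p$ and $\dot p$. Piecewise cubic interpolation gives $0\le Q_\sigma(\mathbf d)\le C\|\mathbf d\|^2$. Hence the second derivative of $F_\sigma$ along $\mathbf e$ is at most $CN\|\mathbf e\|_\infty^2$.

Round a minimizer to the grid $\{2\arctan(i/G):|i|\le G\}$, which contains $\pm\pi/2$. Only interior coordinates move, and their partial derivatives vanish. The cost therefore rises by at most $CN/G^2$, which is below $\varepsilon/2$ for some $G=O(\sqrt{N/\varepsilon})$.

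*Step 2 (dynamic programming).* The angle at a free waypoint fixes the whole state there. With $\mathbf u(\theta)=(\sin\theta,\cos\theta)$, it follows that

$$
F_\sigma=\sum_jf_j(\theta_j)+\sum_j\mathbf u(\theta_j)^\top\mathbf H_j\,\mathbf u(\theta_{j+1})
$$

up to a constant, where each $f_j$ is a quadratic polynomial in $\mathbf u(\theta_j)$.

The coefficients come from the free response and the inverse of the Gram matrix $\boldsymbol\Gamma$ of the prescribed values [1, Thm. 2.1]. We have $\|\boldsymbol\Gamma^{-1}\|\le C$ by Step 1. The free response and $\boldsymbol\Gamma$ are bounded by $C^N$, because the horizon is at most $\Lambda N$. So the coefficients can be computed to within $c\varepsilon/N$ in time $\operatorname{poly}(L,\log(1/\varepsilon))$.

On the grid, set $W_1=f_1$ and

$$
W_{j+1}(\theta')=f_{j+1}(\theta')+\min_\theta\big[W_j(\theta)+\mathbf u(\theta)^\top\mathbf H_j\mathbf u(\theta')\big].
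$$

With $s=\tan(\theta'/2)$, each bracket times $1+s^2$ is a polynomial of degree at most two in $s$. One lower envelope thus gives all values of $W_{j+1}$ in $O(G\log G)$ operations. Rounding these values to within $c\varepsilon/N$ keeps the bit lengths at $O(\log(N/\varepsilon))$ and the accumulated error below $\varepsilon/2$. This proves item 1.

*Step 3 (hard tasks and their validity).* Take the chain with $q=2n$, followed by the brake with $h=1$ and $w=\cos b_{2n+1}$. Item 1 of Lemma 3.2 gives angles for which only $r_M$ can be nonzero and $|\beta_M|$ is at distance $\ell_*$ from $b_{2n+1}\le5\gamma$. Hence

$$
\min\Phi\le C\gamma^2\ell_*^2\le C\gamma^4/n^4.
$$

By (11), $p_{\boldsymbol\theta}$ is nearly relaxed for every global minimizer $\boldsymbol\theta$ of $F_\sigma$. The relaxed brake has peak below $0.4$, so (6) gives $\|p_{\boldsymbol\theta}\|_\infty\le1-c$.

*Step 4 (gap).* If the Partition instance is solvable, then $\ell_*\le\eta$, so $\min F_\sigma\le J_*+2\eta$. Otherwise, consider a global minimizer. Lemma 3.2, together with (7) applied to $r_M$, gives

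$$
\delta/2\le\ell_*\le10(M+1)\,\bar r/\gamma.
$$

Thus $\bar r\ge c/(n^5S)$ and $\min F_\sigma\ge J_*+c/(n^{10}S^2)$.

The rational number $J_*$ is known, so an accuracy $\varepsilon\asymp n^{-10}S^{-2}$ decides Partition. Since $N=O(n)$ and $L=\operatorname{poly}(n,\log S)$, item 2 follows. An algorithm as in item 3 would solve Partition in time $S^{2\chi}2^{o(n)}\operatorname{poly}(\log S)$, which contradicts SETH by Section II-B. ∎

**Remark 3.1** (A global linearization does not help). Replace the output $\sin\theta$ by a diffeomorphism of $\mathbb R$ that agrees with it on $[-1.5,1.5]$. Add the inequality waypoints $-1.4\le\theta\le1.4$ at the cell centers, as the formulation of [1] permits. The minimizers in Step 3 satisfy them, so the optimal value is unchanged. Items 2 and 3 therefore also hold for a globally linearized arm with inequality waypoints. There, the energy-tube assumption [1, Assumption 3.1] holds for every feasible task.

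### F. Deciding Whether a Minimizer Exists

The constraint $|p|<1$ is open, so it can reject a local minimizer of (R) but cannot create one. We use a gate to reject every folding that does not solve the Partition instance. To do so, we must first show that all interior local minimizers are close to foldings.

**Lemma 3.4** (No spurious local minimizers). Consider the chain with $q=2n+1$ followed by a gate. Every interior local minimizer of $F_\sigma$ has $\bar r\le\nu^2$.

*Proof.* Let primes denote derivatives along a direction $\mathbf e$, with $e_0:=0$. Writing $r_j=\rho_{j+1}\cos\alpha_{j+1}-\cos\beta_j$, we have

$$
r_j'=-\rho_{j+1}e_{j+1}\sin\alpha_{j+1}-e_j\sin\beta_j,\qquad
r_j''=-\rho_{j+1}e_{j+1}^2\cos\alpha_{j+1}+e_j^2\cos\beta_j.
$$

The second-order condition and Lemma 3.3 give

$$
\sum_{j=0}^M\kappa_j\big(r_j'^2+r_jr_j''\big)\ge-\eta\|\mathbf e\|_\infty^2.\tag{13}
$$

*Step 1 (the gate).* Write $\rho=\rho_{M+1}\ge2$. If $|\alpha_{M+1}|\le0.1$, then $r_M\ge0.99\rho-1\ge0.49\rho$. For the last coordinate direction, the left side of (13) is then

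$$
\kappa_M\big(\rho^2\sin^2\alpha_{M+1}-\rho\,r_M\cos\alpha_{M+1}\big)\le-c,
$$

which is impossible. Hence $0.1<|\alpha_{M+1}|\le\pi-0.3$, so $|\sin\alpha_{M+1}|\ge c$. The bound $|\partial\Phi/\partial\theta_{M+1}|\le\eta$ now gives $|r_M|\le C\eta$.

*Step 2 (backward induction).* For $u\ge\eta^{1/3}$, let $H_j(u)$ be the statement

$$
|r_i|\le u^2\quad\text{and}\quad|r_i\sin\beta_i|\le u^3\qquad\text{for }j\le i\le M.
$$

Step 1 gives $H_M(C\eta^{1/3})$. We show that $H_{j+1}(u)$ implies $H_j(C\sqrt M\,u)$ for $0\le j<M$.

Write $\alpha=\alpha_{j+1}$, $\beta=\beta_j$, and $r=\cos\alpha-\cos\beta$. Since $|\alpha|,|\beta|\le\pi-0.4$, we have $|\sin\alpha|\asymp|\alpha|$. The mean value theorem for $t\mapsto\cos\sqrt t$ shows that $r$ equals $\beta^2-\alpha^2$ times a factor in $[c,1/2]$. Thus there is an absolute $c_0\in(0,1)$ such that

$$
|\alpha|<c_0|\beta|\quad\Longrightarrow\quad\sin^2\alpha-r\cos\alpha\le-c\beta^2.\tag{14}
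$$

Suppose first that $|\alpha|\ge c_0|\beta|$. Then $|r|\le C\alpha^2$, and (12) gives

$$
|r|^{3/2}+|r\sin\beta|\le C|r\alpha|\le Cu^3,
$$

as required.

Suppose next that $|\alpha|<c_0|\beta|$. Take $e_i=0$ for $i\le j$ and $e_{j+1}=1$. For $j<i<M$, choose successively $e_{i+1}=\pm1$ so that $|r_i'|=\big||\sin\alpha_{i+1}|-|\sin\beta_i|\big|$. Then

$$
r_i'^2\le|\sin^2\alpha_{i+1}-\sin^2\beta_i|\le2|r_i|\le2u^2.
$$

Finally, choose $e_{M+1}$ so that $r_M'=0$. By Step 1, $\|\mathbf e\|_\infty\le C$.

In (13), the terms before $j$ vanish, term $j$ is at most $-c\beta^2$ by (14), and each later term is at most $Cu^2$. Hence $|\beta|\le C\sqrt M\,u$. Since $|r|\le\beta^2$ and $|r\sin\beta|\le|\beta|^3$, the implication holds in this case too.

After $M$ steps, $\bar r\le n^{Cn}\eta^{2/3}=n^{Cn}\nu^{8/3}\le\nu^2$. ∎

**Theorem 3.2.** Fix a linear model. Among $\Lambda_0$-regular tasks, it is NP-hard to distinguish those for which (P) has a global minimizer from those for which (P) has no local minimizer.

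*Proof. Step 1 (tuning the gate).* Take the chain with $q=2n+1$ followed by a gate. At center angle zero, the relaxed outer peak of the gate is $\Pi\sin\phi=\lambda\mu\omega/(6\sqrt3)$. This smooth function of $\omega$ exceeds $1.7$ at $1.05$ and is below $0.9$ at $1.1$. Bisection finds, in polynomial time, a rational $\omega$ with

$$
1-2\nu\le\Pi\sin\phi\le1-\nu.
$$

For $|t|\le\pi/2$, we have $\sin(\phi+t)-\sin\phi=2\cos(\phi+t/2)\sin(t/2)$ and $|\phi+t/2|\le5\pi/12$. Therefore

$$
|w-1|\asymp|\theta_{M+1}|\asymp\Pi\sin(\phi+|\theta_{M+1}|)-\Pi\sin\phi.\tag{15}
$$

*Step 2 (what the gate accepts).* Let $p$ be admissible with $E(p)\le\nu^3$. It is nearly relaxed, and $\bar r+\|p-\bar p\|_\infty\le C\nu^{3/2}$. By Lemma 3.2, $|\beta_M|$ is within $\nu/2$ of $\mathcal S_{2n+1}$. By (9), one of two cases occurs.

- We have $|\beta_M|\le\nu$, and the instance is solvable. Then $|w-1|\le C\nu^{3/2}$. By (15) and Lemma 3.1, $|p|\le1-\nu+C\nu^{3/2}<1$ on the gate, so $p$ is valid.
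- We have $|\beta_M|\ge\delta/3$. Then $|w-1|\ge c\delta^2$. The peak of $p$ is at least $1-2\nu+c\delta^2-C\nu^{3/2}>1$, so $p$ is not valid.

*Step 3 (unsolvable instances).* Suppose that (P) has a local minimizer. By Proposition 2.1, it is a valid $p_{\boldsymbol\theta}$ for an interior local minimizer $\boldsymbol\theta$ of $F_\sigma$. Lemmas 3.3 and 3.4 give $E(p_{\boldsymbol\theta})\le CM\nu^4\le\nu^3$. By Step 2, the instance is solvable.

*Step 4 (solvable instances).* Let $\boldsymbol\theta^\star$ minimize $F_\sigma$ on the compact set $\mathcal K'=\{\boldsymbol\theta\in\mathcal K:|\beta_M|\le\delta/4\}$. An exact folding with $|\beta_M|=\ell_*\le\eta$ and $\theta_{M+1}=0$ shows that $F_\sigma(\boldsymbol\theta^\star)\le J_*+2\eta$. Thus $E(p_{\boldsymbol\theta^\star})\le3\eta$, and $p_{\boldsymbol\theta^\star}$ is valid by Step 2.

A valid admissible trajectory of smaller cost would also have excess at most $3\eta$. By Step 2, its angles would lie in $\mathcal K'$, contradicting the choice of $\boldsymbol\theta^\star$. Hence $p_{\boldsymbol\theta^\star}$ is a global minimizer of (P). ∎

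Unless $\mathrm P=\mathrm{NP}$, no polynomial-time combination of initial guesses, local solvers, and a posteriori checks can therefore report an accepted solution exactly when one exists. Poor local minima are not the cause. By Lemma 3.4, every interior local minimizer of (R) on these tasks is within $\nu^3$ of the normalized value. The difficulty lies in finding one that passes the check.

Theorem 3.2 leaves open whether existence always has a short certificate, in the spirit of the trial trajectory in the energy-tube assumption. The next theorem addresses this.

**Theorem 3.3.** Fix a linear model. Deciding whether (P) has a global minimizer is coNP-hard on $\Lambda_0$-regular tasks. Unless $\mathrm{NP}=\mathrm{coNP}$, no necessary and sufficient condition for its existence can be verified in polynomial time from a witness of polynomial size.

*Proof. Step 1 (tuning the brake).* Take the chain with $q=2n+1$, followed by a brake with $w=1$ and a rational $h$ of polynomial bit length such that

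$$
1+\nu\le\frac{2h}{3\sqrt3}\le1+2\nu.
$$

Let $P(\xi)$ be the peak absolute value of the cubic in (4). It is convex in $\xi$, it is Lipschitz with constant $4h/27<1$, and $P(1)=8h/27<0.8$. Hence

$$
1+\nu-\xi\le P(\xi)\le1+2\nu-\xi/5\qquad(0\le\xi\le1).\tag{16}
$$

Here $r_M=1-\cos\beta_M\ge0$. The slope of $p^0_{\boldsymbol\theta}$ at the start of the brake is a weighted mean of $1$ and $\cos\beta_M$. So $p^0_{\boldsymbol\theta}$ has the form (4) with $c\,r_M\le\xi\le r_M$. By Lemma 3.3, $p_{\boldsymbol\theta}$ differs from it by at most $C\nu^2$.

*Step 2 (unsolvable instances have a minimizer).* Let $\boldsymbol\theta$ be a global minimizer of $F_\sigma$. Since $\min\Phi\le C\ell_*^4$, (9) and (11) show that $p_{\boldsymbol\theta}$ is nearly relaxed. By Lemma 3.2, $\boldsymbol\theta$ is interior and $|\sin\alpha_j|\ge\gamma/\pi$. Iterating (12) gives

$$
\bar r\le(C/\gamma)^M(r_M+\eta)\le n^{Cn}(r_M+\eta).
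$$

If $r_M\le\sqrt\nu$, then $|\beta_M|\le C\nu^{1/4}$. Lemma 3.2 would give $\ell_*\le C\nu^{1/4}+n^{Cn}\sqrt\nu<\delta/2$, contradicting (9).

So $r_M>\sqrt\nu$. By (16), the peak of $p_{\boldsymbol\theta}$ on the brake is at most $1+2\nu-c\sqrt\nu+C\nu^2<1$. Thus $p_{\boldsymbol\theta}$ is valid and is a global minimizer of (P).

*Step 3 (solvable instances have none).* Take an exact folding with $|\beta_M|\le\eta$. Prescribe the slope $1-20\nu$ at the start of the brake, and minimize $J_0$ under these conditions. By (2) and (4), the result has excess at most $C\nu^2$. It is nearly relaxed, and it is valid by (16).

A global minimizer of (P) would therefore be a valid $p_{\boldsymbol\theta}$ with $E(p_{\boldsymbol\theta})\le C\nu^2$, so that $\bar r\le C\nu$. Validity and (16) force $r_M\ge\nu/2$. Hence $\sqrt\nu\le|\beta_M|\le C\sqrt\nu$.

By Lemma 3.2, some element of $\mathcal S_{2n+1}$ is within $CM\nu/\gamma\le\sqrt\nu/2$ of $|\beta_M|$. That element lies in $(\eta,\delta/2)$, contradicting (9).

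Thus (P) has a global minimizer exactly when the Partition instance is unsolvable. A condition as in the statement would put this coNP-hard problem in NP. ∎

**Remark 3.2** (Scope). The reductions use data with polynomially many bits, and Theorems 3.2 and 3.3 use trajectories that come exponentially close to the boundary of validity. For the optimal value on regular tasks, item 1 of Theorem 3.1 shows that high accuracy is essential to hardness. The time steps are of order one for the Brunovský model and exponentially short for the other models. Our results do not cover a planner that selects the model after seeing the task. They also depend on the output: with $\theta$ itself as the output, the cost changes and the waypoints become linear.

## IV. Closed-Form Examples

Two tasks for the Brunovský model display the mechanism with simple data. They correspond to the two ends of the range of $\omega$ in Lemma 3.1.

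### A. A Continuum of Minimizers

Let the arm be at its hanging rest at $t=0$ and $t=2$, and require $\dot\theta(1)=\sqrt3$. By (1), the reduced cost at $\theta=\theta(1)$ is

$$
24\sin^2\theta+8\cdot3\cos^2\theta=24.
$$

By (3), the corresponding spline is valid for every $|\theta|<\pi/2$. Every such angle thus gives a global minimizer of (P).

### B. Exponentially Many Isolated Minimizers

Start from $(\theta,\dot\theta)=(0,-1.55)$ and require

$$
\dot\theta(2j-1)=1,\qquad\theta(2j)=0,\qquad j=1,\dots,M,
$$

with $M$ even, so that $N=2M$. Define the phases with $\phi=\arctan(1/3)$, and define $\beta_0\in(0,\phi)$ by $\frac{\sqrt{10}}2\cos\beta_0=1.55$. Eliminating the slopes at the pins in (1) gives

$$
F_0=6M+10(\cos\alpha_1-\cos\beta_0)^2+5\sum_{j=1}^{M-1}(\cos\alpha_{j+1}-\cos\beta_j)^2.
$$

The squares vanish exactly when $\alpha_{2i-1}=\pm\beta_0$ and $\alpha_{2i}=\beta_{2i-1}$ for all $i$. In terms of angles, $\theta_{2i}=-\theta_{2i-1}$ is about $60.2^\circ$ or about $83.0^\circ$, independently for each $i$. All these trajectories are valid by (3). Hence (P) has exactly $2^{N/4}$ global minimizers, each of cost $3N$.

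## V. Conclusion

The reduction of [1] is exact and small, yet on a single-link arm it can encode Partition using only angle and speed waypoints. For each fixed linear model, the existence of a local minimizer is NP-hard to decide, and the existence of a global minimizer is both NP-hard and coNP-hard. On regular tasks, dynamic programming reaches accuracy $\varepsilon$ in time about $\varepsilon^{-1/2}$, and this exponent is optimal under SETH. It remains open whether hardness persists for motions of small amplitude, or when the linear model may be adapted to the task.
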